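# The Consensus Threshold of a Bounded-Confidence Opinion–Action Model with Uniform Initial Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the consensus threshold of the opinion–action coevolution model of Song et al., which has a confidence threshold $\epsilon$ and a decision weight $\phi$. We consider large populations whose initial opinions are independent, uniform on $[0,1]$, and equal to the initial actions. For every $\phi\in(0,1)$, the threshold is $\epsilon_c=(1-\phi)/(3-\phi)$ in the following sense. With probability tending to one, consensus is reached for each $\epsilon>\epsilon_c$, whereas for each $\epsilon$ in an interval immediately below $\epsilon_c$, a positive fraction of the agents at both extremes stays isolated forever. This interval is all of $(0,\epsilon_c)$ if $\phi<1/4$, and also for every $\phi\in(0,1)$ if the initial opinions are instead equally spaced. The interaction digraph is not assumed to stabilize.

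## I. Introduction

A basic question about bounded-confidence models, such as the Hegselmann–Krause (HK) model [1], [2], is how much confidence a large population needs in order to agree. For the HK model with uniform opinions, simulations place the threshold near $0.2$ [3], but rigorous results are partial [4]–[6]. An exact value is known for the pairwise Deffuant model on $\mathbb Z$ [7], [8].

Song, Cvetkovic and Su [9] introduced an HK-type model in which agents observe only actions. As with the expressed opinions of [10], an action mixes a private opinion with the group average. From simulations, they estimated that opinions and actions align when $10\epsilon+3\phi\ge3.5$. Song et al. [11] then proved that, if the structure of the interaction digraph stabilizes, the model either reaches consensus or clusters between stationary leaders. They left open the location of the boundary between these two outcomes.

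We show that, for large uniform populations, this boundary is

$$\epsilon_c(\phi)=\frac{1-\phi}{3-\phi}.$$

First, we prove consensus for all $\epsilon>\epsilon_c$. Second, for every $\phi\in(0,1)$, we prove that two camps of leaders survive forever when $\epsilon$ lies in an interval $(\epsilon_0,\epsilon_c)$. One can take $\epsilon_0=0$ if $\phi<1/4$ or if the initial profile is symmetric. Third, for $\phi\notin[\frac12,\frac{\sqrt5-1}2)$, we compute the limiting fraction of leaders near the threshold.

On bounded time intervals we use a continuum approximation, following the idea of [4]. The main difficulty is the infinite horizon. Interactions are not reciprocal, a feature that can destroy convergence in heterogeneous HK models [12], [13]. Moreover, a random imbalance moves the average action toward one camp and permanently removes some of its leaders. The average may then swing back and erode the other camp. We show that this process stops before either camp disappears.

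Section II gives two auxiliary results, and Section III states the problem. Section IV establishes the threshold, Section V compares it with published simulations, and Section VI lists what remains open.

## II. Preliminaries

*Notations:* We write $s_+=\max\{s,0\}$. Convergence of measures is weak convergence. The symbol $o(1)$ denotes a quantity that vanishes as the number of agents $n$ grows, with all other parameters fixed, uniformly over the agents and times considered.

### A. Local Means

Let $\lambda$ be a probability measure on $[-\frac12,\frac12]$. Let $T_\lambda(\xi)$ be its conditional mean on the *window* $[\xi-\epsilon,\xi+\epsilon]$. The point $\xi$ is *regular* if its window has positive mass and neither endpoint is an atom.

**Lemma 1.** *The map $T_\lambda$ is nondecreasing. At regular points it is jointly continuous in $(\lambda,\xi,\epsilon)$. If it is constant near a regular point $\xi$, then $\xi\pm\epsilon\notin\operatorname{supp}\lambda$.*

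*Proof.* Sliding the window to the right removes mass below the retained part and adds mass above it. This cannot decrease the mean, and it strictly increases the mean if an endpoint crosses the support. Continuity follows from the portmanteau theorem. ∎

### B. Feedback Through Running Extrema

For a real sequence $m(t)$ that vanishes for $t\le t_0$, define

$$M^\pm(t)=\max_{s\le t}(\pm m(s)),\qquad E=M^+-M^-,\qquad e(t)=E(t)-E(t-1).$$

The next proof is a summation argument in the style of the Popov criterion [14].

**Lemma 2.** *Let $\beta\in(0,1]$, $G\ge0$ and $\beta/2+3G/2+\sum_{j\ge1}|g_j|\le1$. Put $F(t)=-GE(t-1)+\sum_{j\geq1}g_je(t-j)$. If*

$$|m(t+1)-(1-\beta)m(t)-F(t)|\le\beta\theta\quad\text{for all }t<\tau,\tag{1}$$

*then $|m(t)|\le5\theta/2$ for all $t\le\tau$.*

*Proof.* Let $V=(M^+)^2+(M^-)^2$. At most one of $M^\pm$ changes in a step. If $M^+$ increases at time $t+1$, then $0<e(t+1)\le-\beta M^+(t)+F(t)+\beta\theta$. Multiplying by $e(t+1)$ gives

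$$(1-\tfrac\beta2)e(t+1)^2+\tfrac\beta2\big(V(t+1)-V(t)\big)\le e(t+1)F(t)+\beta\theta|e(t+1)|.$$

This also holds if $M^-$ increases, by symmetry, and it is trivial if neither changes.

Sum over $t<\tau$ and let $S=\sum_{t\le\tau}e(t)^2$. We have

$$-\sum e(t+1)E(t-1)=\sum e(t+1)e(t)+\tfrac12S-\tfrac12E(\tau)^2\le\tfrac32S.$$

By the Cauchy–Schwarz inequality, $\sum e(t+1)F(t)\le(1-\beta/2)S$. Hence $V\le2\theta(M^++M^-)$ at time $\tau$, which gives $M^\pm\le(1+\sqrt2)\theta$. ∎

## III. Problem Statement

### A. Model Description

Fix $\epsilon\in(0,1]$ and $\phi\in(0,1)$, and put $\eta=1-\phi$. Agent $i\in\{1,\dots,n\}$ has an opinion $x_i$ and an action $y_i$ in $[0,1]$. With $\mathcal N_i(t)=\{j\ne i:|x_i(t)-y_j(t)|\le\epsilon\}$, the model of [9], [11] is

$$x_i(t+1)=\frac{x_i(t)+\sum_{j\in\mathcal N_i(t)}y_j(t)}{1+|\mathcal N_i(t)|},\qquad y_i(t+1)=\phi x_i(t+1)+\eta\,y_{\rm avg}(t).\tag{2}$$

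We say that $i$ *hears* $j$ if $j\in\mathcal N_i(t)$, and that $i$ is *isolated* if it hears nobody. A *permanent leader* is isolated at every $t\ge1$.

**Assumption 1.** For each $n$, $y_i(0)=x_i(0)$ for all $i$. The empirical distribution of the initial opinions converges to the uniform distribution on $[0,1]$ as $n\to\infty$.

This assumption is in force throughout. It holds for equally spaced opinions, and almost surely for the independent uniform opinions used in [9], [11].

### B. Centered Representation

From now on we subtract $1/2$ from all states. Let $\bar x$ be the average opinion, and call $m(t)=y_{\rm avg}(t-1)$ the *norm*. For $t\ge1$,

$$y_i(t)=\phi x_i(t)+\eta m(t),\qquad m(t+1)=\phi\bar x(t)+\eta m(t),\tag{3}$$

and therefore

$$m(t+1)-m(t)=\frac\phi n\sum_i\big(x_i(t)-y_i(t-1)\big).\tag{4}$$

Define

$$a=\frac{1-\epsilon}2,\qquad b=\phi a+\epsilon,\qquad w=a-b=\eta a-\epsilon=\frac{3-\phi}2(\epsilon_c-\epsilon).$$

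By Lemma 1, the first update sends each agent to within $o(1)$ of the midpoint of the intersection of its window with $[-\frac12,\frac12]$. Thus $m(1)\to0$, and the extreme opinions at time 1 tend to $\pm a$.

For $\epsilon<1/2$, the opinion distribution at time 1 tends to the measure $\nu_1$ with density $1$ on $|x|<\frac12-\epsilon$ and density $2$ on $\frac12-\epsilon<|x|<a$. By convexity, all later states stay between the extreme opinions of time 1.

We put $p=\nu_1(x>b)$. Then $p=0$ if $w\le0$, and $p=\min\{2w,w+\epsilon/2\}$ otherwise.

## IV. Threshold Analysis

We first describe the initial transient (Lemmas 3 and 4) and deduce consensus above $\epsilon_c$ (Proposition 1). We then prove that leaders persist (Propositions 2–4) and collect the results in Theorem 1.

Let $\gamma=(\sqrt5-1)/2$. We use four parameter regions:

- **(S)** $\epsilon_c\le\epsilon<1/2$.
- **(A)** $\phi<1/2$ and $\phi/(2+\phi)<\epsilon<\epsilon_c$.
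- **(B)** $1/2\le\phi<\gamma$ and $w>0$ is sufficiently small, depending on $\phi$.
- **(C)** $\gamma\le\phi<1$ and $w>0$ is sufficiently small, depending on $\phi$.

### A. The Initial Transient

Let $J_1=(-b,b)\cap[-a,a]$, and split $\nu_1$ into its part $\nu_1^{\rm in}$ on $J_1$ and the remainder $\nu^{\rm out}$. Recursively, put $\nu_t=\nu_t^{\rm in}+\nu^{\rm out}$. Let $\lambda_t$ be the image of $\nu_t$ under $x\mapsto\phi x$, and write $T_t=T_{\lambda_t}$. Let $\nu_{t+1}^{\rm in}$ be the image of $\nu_t^{\rm in}$ under $T_t$, and let $J_{t+1}$ be its support.

**Lemma 3.** *In each of the four regions, there is $t_0$ such that $J_{t_0}=\{0\}$ and every point of $J_t$ is regular for $\lambda_t$ when $t\le t_0$.*

*Proof.* The points of $J_1$ are regular. While regularity holds, $T_t$ is odd, continuous and nondecreasing, so $J_{t+1}=[-c_{t+1},c_{t+1}]$ with $c_{t+1}\le\phi a$. Put $c_1=\min\{a,b\}$.

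Since $\eta\phi a<\epsilon$, the window of $\xi\in J_{t+1}$ contains the support point $\phi\xi$ in its interior. Hence only atoms can obstruct regularity.

A new atom arises only from an interval on which $T_t$ is constant. By Lemma 1, the corresponding windows contain $\phi J_t$, and $\phi c_t<\epsilon$. For $t=1$ they contain all of $[-\phi a,\phi a]$. By symmetry, any window containing $\phi J_t$ gives

$$|T_t(\xi)|\le\frac{\phi ap}{1-2p}.\tag{5}$$

*Region (S).* Here $p=0$ and $c_{t+1}\le\phi c_t$, with strict inequality if $t\ge2$ and $c_t>0$. An atom can occur only at $0$, and only when $c_t<\epsilon$, so it is never a window endpoint. Once $(1+\phi)c_t<\epsilon$, (5) gives $c_{t+1}=0$.

*Region (A).* Here $\kappa:=\epsilon-\phi a>0$. Suppose that $\nu_t(|x|>s)\le\nu_1(|x|>s)$ for all $s$. For $0\le\xi\le\epsilon$, the window misses only the actions coming from opinions below $-a+\omega$, where $\omega=(\xi-\kappa)_+/\phi$. If these opinions have mass $\alpha$ and absolute first moment $Q$, then $T_t(\xi)=\phi Q/(1-\alpha)$.

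Both $\alpha$ and $Q$ are at most their values under $\nu_1$, which are

$$\begin{aligned}\alpha&=2\omega,&Q&=\omega(1-\epsilon-\omega)&&\text{if }\omega\le\epsilon/2,\\ \alpha&=\omega+\epsilon/2,&Q&=\alpha(1-\alpha)/2-\epsilon^2/4&&\text{if }\omega\ge\epsilon/2.\end{aligned}$$

In both cases $Q/(1-\alpha)\le\min\{\alpha/2,(1-\epsilon/2)\omega\}$. Therefore

$$0\le T_t(\xi)\le\min\{\phi/4,\ (1-\epsilon/2)(\xi-\kappa)_+\},\qquad0\le\xi\le\epsilon.\tag{6}$$

For $\xi>\epsilon$ we have $T_t(\xi)\le\phi a<\xi$. Thus $|T_t(\xi)|\le|\xi|$, and the tail comparison propagates.

At $t=2$, the only atom is $0$ and $c_2<\epsilon$. For $t\ge3$, we have $(1+\phi)c_t\le(1+\phi)\phi/4<\epsilon$, so all atoms are interior to all relevant windows. Regularity therefore persists, and (6) gives $c_t=0$ after finitely many steps.

*Regions (B) and (C).* Let $\epsilon\uparrow\epsilon_c$, and mark by a star the objects for $\epsilon=\epsilon_c$, which lies in (S). We claim that, for each fixed $t\ge2$, $\nu_t\to\nu_t^*$, $c_t\to c_t^*$, and one of the following holds:

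- $\nu_t$ has no atoms for small $w$;
- $c_t^*<\epsilon_c$, and the atoms of $\nu_t$ tend uniformly to $0$.

Either alternative gives regularity for small $w$. For $t=2$, convergence follows from Lemma 1 and $c_2=\phi a$. There are no atoms, because $\phi a>\epsilon$.

In the inductive step, Lemma 1 gives the two limits and keeps old atoms near $0$. New atoms tend to $0$ by (5). If they occur for arbitrarily small $w$, then $\phi c_t^*\le\epsilon_c$, so $c_{t+1}^*<\epsilon_c$. This proves the claim.

Choose $t$ with $c_t^*=0$. For small $w$, (5) gives $c_{t+1}\le2\phi aw/(1-4w)$. This is less than

$$\phi b-\epsilon=(2\phi-1)a+\eta w,\tag{7}$$

where for $\phi=1/2$ we use $a\to2/5$. The next windows therefore contain all inner actions and no outer ones, so $c_{t+2}=0$. ∎

**Lemma 4.** *In these regions, $m(t)\to0$ and the opinion distribution tends to $\nu_t$ for $1\le t\le t_0$. For each compact $K\subseteq J_1$, the agents within $o(1)$ of $K$ at time 1 have neighbors at times $1,\dots,t_0$ and satisfy $x_i(t_0)=o(1)$.*

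*Proof.* We use induction on $t$. By (3), the action distribution tends to $\lambda_t$. An agent whose opinion tends to $\xi\in J_t$ hears a positive fraction of the population, so its next opinion tends to $T_t(\xi)$ by Lemmas 1 and 3. This convergence is uniform on compact sets.

For fixed $\sigma>0$, agents with $|x_i(1)|\ge b+\sigma$ stay isolated, since all actions are at most $\phi a+o(1)$ in absolute value. As $\nu_1$ has no atoms, the next opinion distribution tends to $\nu_{t+1}$. Finally, (3) and the symmetry of $\nu_t$ give $m(t+1)\to0$. ∎

### B. Consensus Above the Threshold

**Proposition 1.** *Let $\epsilon>\epsilon_c$. For large $n$, no agent is isolated at any $t\ge1$, and everyone hears everyone after a time independent of $n$. All opinions and actions converge to a common limit, which is $o(1)$.*

*Proof.* If $\epsilon<1/2$, apply Lemma 4 with $K=J_1=[-a,a]$. Then everyone hears everyone at time $t_0$. If $\epsilon\ge1/2$, this already holds at time 1, because $(1+\phi)a<\epsilon$.

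An agent who hears everyone at time $t\geq1$ satisfies

$$x_i(t+1)-m(t+1)=\frac\eta n\big(x_i(t)-m(t)\big).\tag{8}$$

Hence complete interaction persists, and $x_i-m$ decays geometrically. By (3), the subsequent increments of $m$ are absolutely summable, with sum $o(1)$. ∎

### C. Persistence of Leaders

Consider regions (A)–(C). By Lemma 4, the population at time $t_0$ consists of three groups:

- a *core* of $(1-2p)n+o(n)$ agents with opinions $o(1)$;
- two *wings* $\mathcal W^\pm$, each of $pn+o(n)$ agents who have $\pm x_i(1)>b$ and are isolated at times $1,\dots,t_0$;
- $o(n)$ other agents.

Whatever the last group does, it changes the norm update by $o(1)$, and likewise the update of any agent who hears a positive fraction of the population. We absorb it in the error terms. We also reset $m(t)$ to $0$ for $t\le t_0$, which is an $o(1)$ change, and use the notation of Section II-B.

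A wing agent is *captured* at the first time $s>t_0$ at which it has a neighbor, and it is *moved* from time $s+1$ on. Fix $\mu>0$, independent of $n$, with $\eta\mu<\min\{w,\epsilon\}$. Let $\tau$ be the first time at which $|m|>\mu$. Our aim is to show that $\tau=\infty$.

**Lemma 5.** *For $s<\tau$, the following statements and their mirror images hold.*

*(i) The agents of $\mathcal W^+$ captured by time $s$ are those with $x_i(1)\le b+\eta M^+(s)+o(1)$.*

*(ii) An agent of $\mathcal W^+$ captured at time $s$ satisfies*

$$\phi a\le x_i(s+1)\le\phi a+\eta\mu+\epsilon/2+o(1).$$

*For each $s$, the term $\epsilon/2$ can be dropped for all but $o(n)$ of these agents, which we call exceptional.*

*Proof.* Since $\eta\mu<w$, the agent with the largest opinion stays isolated. Its action $\phi a+\eta m(s)+o(1)$ is the largest action, and it lies below $b$. An unmoved agent of $\mathcal W^+$ has a neighbor exactly when it hears this action. This gives (i).

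At capture, the actions heard lie in $[\phi a,\phi a+\eta\mu+o(1)]$. The agent's own opinion exceeds the largest action by at most $\epsilon$ and has weight at most $1/2$. This gives the displayed bounds.

Choose $\sigma_n\to0$ so slowly that the number of time-1 opinions within $\sigma_n$ of the largest one diverges. These agents stay isolated. A captured agent hears all of them unless its opinion lies in an interval of length $\sigma_n$ determined by $s$. Such an interval contains $o(n)$ time-1 opinions. For every other captured agent, its own opinion has weight $o(1)$. ∎

**Proposition 2.** *In regions (A) and (C), $\sup_t|m(t)|\to0$. Each wing contains $pn+o(n)$ permanent leaders, and the core opinions are $o(1)$ for all $t\ge t_0$.*

*Proof.* We show that, for every sufficiently small $\mu$ and all large $n$, $\tau=\infty$ and the core stays within $\mu+o(1)$ of zero. The conclusions then follow from Lemma 5(i). All estimates are for $t<\tau$, and constants in $O(\cdot)$ may depend on $\epsilon$ and $\phi$.

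*Region (A).* An agent with $|x_i(t)|\le\kappa/2$ hears everyone. By (8), its opinion equals $m+o(1)$ from then on. This applies to the core.

The measure $\lambda_{t_0}$ consists of an atom at $0$ and a bounded density. The actual actions differ from it by displacements $O(\mu)+o(1)$, apart from a fraction $O(\mu)+o(1)$ of the agents. On $|\xi|\le\phi a+\kappa/2$, the atom is well inside the window. Hence $T_{t_0}$ is Lipschitz there, and the actual update is $T_{t_0}(\xi)+O(\mu)+o(1)$.

Put $\zeta_1=\phi a$ and $\zeta_{j+1}=T_{t_0}(\zeta_j)$. By (6), only finitely many $\zeta_j$ are nonzero. A nonexceptional agent of $\mathcal W^\pm$ captured at time $s$ reaches $[-\kappa/2,\kappa/2]$ in a bounded number of steps, and it satisfies

$$x_i(s+j)=\pm\zeta_j+O(\mu)+o(1).$$

An exceptional agent hears a positive fraction of its wing at time $s+1$. It is then in $|\xi|\le\phi a+\kappa/2$ at time $s+2$, so it also reaches $[-\kappa/2,\kappa/2]$ in bounded time. Thus at any given time only $o(n)$ agents violate the last display.

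Let $\rho\in\{1,2\}$ be the density of $\nu_1$ just above $b$. Lemma 5(i) yields

$$\bar x(t)=(1-2p)m(t)+\rho\eta\Big[-bE(t-1)+\sum_j\zeta_je(t-j)\Big]+O(\mu^2)+o(1).$$

By (3), inequality (1) holds with

$$\beta=2p\phi,\qquad G=\rho\phi\eta b,\qquad g_j=\rho\phi\eta\zeta_j,\qquad\theta=O(\mu^2)+o(1).$$

The window of $\zeta_1$ misses at most the left wing, so the computation preceding (6) gives $\zeta_2\le\phi p/2$. Then (6) gives $\sum_{j\ge2}\zeta_j\le\phi p/\epsilon$. Since $b\le1/2$, $\zeta_1\le1/4$ and $\phi\eta\le1/4$,

$$\frac\beta2+\frac{3G}2+\sum_jg_j\le p\phi+\frac\rho4\Big(1+\frac{\phi p}\epsilon\Big).$$

If $\rho=2$, then $p\le\epsilon\le1/3$, and the right side is at most $11/12$. If $\rho=1$, then $p\le1/2$ and $\phi/\epsilon<5/2$, and it is at most $13/16$. For finite $\tau$, Lemma 2 would give $|m(\tau)|\le O(\mu^2)+o(1)<\mu$, a contradiction.

*Region (C).* Let $\bar a=a-w/2$. Since $\phi^2\ge\eta$, we have $\phi^2\bar a>\epsilon$. The following two statements therefore hold by joint induction on time.

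- Core agents hear one another and no wing agent. Their mean opinion obeys $z(t+1)=\phi z(t)+\eta m(t)+o(1)$, so they stay within $\mu+o(1)$ of zero.
- A moved agent of $\mathcal W^\pm$ hears all unmoved agents of its wing, and nobody in the core or the other wing. The moved agents form a fraction $O(\mu)+o(1)$, so its next opinion is $\pm\phi\bar a+O(\mu)+o(1)$.

Let $W(t)$ be the sum of the opinions in both wings, divided by $n$. With $\ell=b-\phi\bar a=\epsilon+\phi w/2$, Lemma 5 gives

$$W(t)=-2\eta\ell E(t-1)+\eta\phi w\,e(t-1)+O(\mu^2)+o(1).$$

The core contributes $o(1)$ to (4). Thus, with $\beta=2p\phi\eta$,

$$m(t+1)-m(t)=-\beta m(t-1)+\phi\big(W(t)-\phi W(t-1)\big)+o(1).$$

Up to $O(\mu^2)+o(1)$, the second term on the right is $F(t)$ with

$$G=2\phi\eta^2\ell,\qquad g_1=-2\phi^2\eta\epsilon,\qquad g_2=-\phi^3\eta w.$$

For small $w$, we have $G+|g_1|+|g_2|=2\phi\eta\ell<1/10$ and $\beta<1/20$. Since $|E|,|e|\le\mu$, it follows that $|m(t)-m(t-1)|\le\mu/5$. Replacing $\beta m(t-1)$ by $\beta m(t)$ now gives (1) with $\theta=\mu/4$. Lemma 2 excludes a finite $\tau$. ∎

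In region (B), captured leaders keep following their wing, but the core can now hear them. For $\phi>1/2$ this makes the feedback positive, so Lemma 2 does not apply. We show instead that the erosion saturates before the captured agents hear the core.

**Proposition 3.** *In region (B), each wing contains at least $0.38\,pn-o(n)$ permanent leaders.*

*Proof.* Here constants in $O(\cdot)$ depend only on $\phi$. Recall that $p=2w$, and put $\bar a=a-w/2$.

*Step 1: choice of $\mu$.* Define

$$H(q',q,h)=\phi\bar a-\epsilon-\phi\epsilon q'-\tfrac12\phi wq'^2-\phi q(\phi a-\epsilon-h).$$

Choose $q^*\in(0,1)$ such that

$$H(q^*,q^*,h^*)=h^*,\qquad\text{where }\ \mu=q^*w/\eta,\quad h^*=(\phi+\tfrac12)\mu.$$

The difference between the two sides is positive at $q^*=0$ and equals $a(2\phi-1-\phi^2q^*)+O(w)$. Hence a solution exists, and $q^*=(2\phi-1)/\phi^2+O(w)$. Since $\phi<\gamma$ and $a\to1/(3-\phi)$, for small $w$ we have

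$$q^*\le0.62,\quad\phi q^*\le0.39,\quad\phi^2q^*\le0.237,\quad\mu\le1.62w,\quad2\phi\eta a\le0.205.\tag{9}$$

Also $\phi b-\epsilon>2\mu$ by (7), because $\mu=O(w^2)$ when $\phi=1/2$.

We prove by induction that $|m|<\mu$ and that the following pattern persists.

> **(P)** Core agents hear the core and the moved agents, but no unmoved wing agent. Moved agents hear their whole wing, but nobody in the core or the other wing.

We allow one exception. One step after capture, an exceptional agent may be unheard by the core and may miss some moved agents of its wing.

The pattern holds at $t_0$, and $m(t_0+1)=o(1)$. Let $t>t_0$. Assume that (P) holds before time $t$ and that $|m|<\mu$ up to time $t$.

*Step 2: the wings.* At time $t$, call a moved agent *new* if it was captured at time $t-1$, and *old* otherwise. By Lemma 5, the moved fraction of $\mathcal W^\pm$ is $q^\pm(t)+o(1)$, where $q^\pm(t)=\eta M^\pm(t-1)/w\le q^*$.

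Let $A^\pm(t)$ be the mean of $\pm x_i(t)$ over $\mathcal W^\pm$, and put $h^\pm=\phi A^\pm-\epsilon$. By (P), old agents satisfy

$$\pm x_i(t)=\epsilon+h^\pm(t-1)\pm\eta m(t-1)+o(1).\tag{10}$$

The $o(n)$ exceptional agents captured at time $t-2$ missed only the innermost actions of their wing. For them, $\pm x_i(t)$ lies between the value in (10) and $\phi a+\eta\mu+o(1)$.

Averaging over unmoved, old and new agents gives

$$\big|h^\pm(t)-H\big(q^\pm(t),q^\pm(t-1),h^\pm(t-1)\big)\big|\le\phi q^*\eta\mu+o(1).$$

Let $\tilde h^\pm$ solve this recursion without error, starting from $\tilde h^\pm(t_0)=\phi\bar a-\epsilon$. For $h\le\phi a-\epsilon$, the function $H$ is nonincreasing in $q'$ and $q$, and its slope in $h$ lies in $[0,\phi q^*]$. Moreover, $\phi q^*\eta/(1-\phi q^*)=2\phi-1+O(w)<1/4$. Consequently,

$$h^*\le\tilde h^\pm\le\phi\bar a-\epsilon,\qquad|h^\pm-\tilde h^\pm|\le\mu/4.\tag{11}$$

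*Step 3: the core and the norm.* Core opinions equal $z(t)+o(1)$, where $z(t)$ is the mean action at time $t-1$ of the core and the agents that are now old. The mean $m(t)$ also includes the remaining wing agents. Their opinions cancel between the two wings, except for a mass of at most $pq^*=2\eta\mu$. Hence

$$|z(t)-m(t)|\le(2\phi\eta a+O(w))\mu+o(1)\le\mu/4.\tag{12}$$

By the definition of $z(t)$, the core terms of the sum in (4) add up to $\sum_{j\text{ old}}(y_j(t-1)-z(t))+o(n)$. We combine them with the terms of the old agents. Assign the rank $s\in[0,1]$ to a wing agent with $|x_i(1)|=b+ws$. Using $\eta b=\epsilon+\phi w$ and subtracting $\epsilon$ in both wings, we obtain

$$m(t+1)-m(t)=\phi p\int_0^1\big(u^+(s)-u^-(s)\big)\,ds+o(1),\tag{13}$$

where

$$u^\pm(s)=\begin{cases}\phi w+\eta ws\mp\eta m(t-1)&\text{(unmoved)},\\ h^\pm(t-1)\pm\big(\eta m(t-1)-z(t)\big)&\text{(old)},\\ -\epsilon+O(w)&\text{(new)}.\end{cases}$$

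For $s>q^*$, the integrand equals $-2\eta m(t-1)$. For $s\le q^*$, its absolute value is at most $\phi a+O(w)$. By (9),

$$|m(t+1)-m(t)|\le\mu/7.\tag{14}$$

*Step 4: (P) holds at time $t$.* Apply (10)–(12), together with (14) at the previous time. The distance from an old agent to the core actions exceeds $\epsilon$ by at least

$$(\phi+\tfrac14)\mu-\tfrac54\phi\mu-\tfrac17\eta\mu-o(1)=\tfrac3{28}\eta\mu-o(1)>0.$$

Since $\phi b-\epsilon>2\mu$, new agents do not hear the core, and the core hears no unmoved agent.

Up to $O(w)$, the moved opinions of $\mathcal W^+$ lie in $[\eta a,\phi a]$, with the allowed exception. All actions of that wing lie in $[\phi\eta a,\phi a]$ up to $O(w)$. The remaining assertions of (P) follow from $\phi^2<\eta$ and $\phi<2\eta$.

*Step 5: the norm slows down near $\mu$.* Define

$$f(t)=\mu-M^+(t),\qquad r(t)=\phi pq^*\big(\tilde h^+(t)-h^*\big)\ge0.$$

If $m(t-1)<0$, then $m(t)\le\mu/7$, and (14) gives $f(t+1)\ge\frac56f(t)$. If $m(t-1)\ge0$, we claim that

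$$\mu-m(t+1)\ge(1-O(w))\big(\mu-m(t)\big)-r(t-1).\tag{15}$$

In this case $\mathcal W^-$ has only $o(n)$ new agents. For $s\le q^*$, put

$$B(s)=u^+(s)-u^-(s)-\big(\tilde h^+(t-1)-h^*\big).$$

By (11), $B(s)\le O(w)$. Thus (13) is at most $r(t-1)+O(w\mu)+o(1)$, which proves (15) when $m(t)\le0.99\mu$.

If $m(t)>0.99\mu$, then $m(t-1)\ge0.84\mu$ and $z(t)\ge0.74\mu$. Using (9) and (11), we obtain the following bounds.

| Agent in $\mathcal W^+$ | Agent in $\mathcal W^-$ | Upper bound on $B(s)$ |
|---|---|---|
| unmoved or new | unmoved | $0$ |
| unmoved or new | old | $\phi w+\eta^2\mu-z(t)\le0.62w$ |
| old | unmoved | $(\phi+0.01)\mu-\phi w\le0.41w$ |
| old | old | $\mu/2+2(\eta\mu-z(t))\le0.04w$ |

The ranks above $q^*$ contribute at most $-2\eta(0.84\mu)(0.38)<-0.63wq^*$ to the integral. This outweighs $\int_0^{q^*}B\le0.62wq^*$ and absorbs the $o(1)$ error. Hence $m(t+1)-m(t)\le r(t-1)$, and (15) follows.

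*Step 6: closing the induction.* The definition of $H$ gives

$$\tilde h^+(t)-h^*\le\phi q^*\big(\tilde h^+(t-1)-h^*\big)+\phi(\phi a+w)\big(q^*-q^+(t-1)\big).$$

Since $q^*-q^+(t-1)=\eta f(t-2)/w$, (9) yields

$$r(t)\le0.39\,r(t-1)+0.05\,f(t-2).$$

We add to the induction the bounds $f(s)\ge0.8f(s-1)$ for $s\le t$, and $r(t-1)\le0.195f(t)$. They hold initially, since $f(t_0+1)=\mu-o(1)$ and $r(t_0)\le0.05\mu$.

For small $w$, Step 5 now gives $f(t+1)\ge0.8f(t)>0$. In turn,

$$r(t)\le\Big(\frac{0.39\cdot0.195}{0.8}+\frac{0.05}{0.8^3}\Big)f(t+1)<0.195f(t+1).$$

The same argument applies to $\mu-M^-$, which completes the induction. By Lemma 5(i), all ranks above $q^*+o(1)$ belong to permanent leaders. ∎

For small $\epsilon$, a direct invariance argument is available.

**Proposition 4.** *Let $\phi<1/2$ and $\epsilon<k^2$, where $k=\min\{\frac13,\frac{1-2\phi}{2\eta}\}$. Then at least $\epsilon n-o(n)$ agents at each extreme are permanent leaders.*

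*Proof.* Put $v=1-k$, $c=(v-\epsilon)/2$ and $\mu=(c-\phi a)/\eta$. Since $3\epsilon\le k$, we have $c+\epsilon\le\frac12-\epsilon$. Moreover,

$$\eta(2\mu-v^2)=k(\eta v-\phi)-\eta\epsilon\ge\eta(k^2-\epsilon)>0.$$

While $|m|\le\mu$, all actions are at most $c+o(1)$ in absolute value. Hence agents with $|x_i(1)|>c+\epsilon+o(1)$ stay isolated, and every agent satisfies $x_i(t)\le\max\{x_i(1),c+o(1)\}$. Therefore

$$\bar x(t)\le\int_{-c-\epsilon}^{c}(c-x)\,dx+o(1)=\frac{v^2}2+o(1)<\mu.$$

Likewise $\bar x(t)>-\mu$. By (3), the bound $|m|\le\mu$ persists forever. ∎

### D. Main Result

**Theorem 1.** *Let $\phi\in(0,1)$ and $\epsilon_c=(1-\phi)/(3-\phi)$. There is $\epsilon_0=\epsilon_0(\phi)\in[0,\epsilon_c)$ such that the following statements hold under Assumption 1, for fixed $\epsilon$ and all sufficiently large $n$.*

*(i) If $\epsilon>\epsilon_c$, all opinions and actions converge to consensus.*

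*(ii) If $\epsilon_0<\epsilon<\epsilon_c$, a fraction of the agents bounded away from zero at each extreme consists of permanent leaders, and consensus fails.*

*(iii) One can take $\epsilon_0=0$ for $\phi<1/4$, and $\epsilon_0=\phi/(2+\phi)$ for $1/4\le\phi<1/2$. For initial profiles symmetric about the midpoint, (ii) holds on all of $(0,\epsilon_c)$ for every $\phi$.*

*In particular, for independent uniform initial opinions, the probability of consensus tends to $1$ in case (i) and to $0$ in case (ii).*

*Proof.* Part (i) is Proposition 1. Part (ii) and the value $\phi/(2+\phi)$ follow from Propositions 2 and 3. If $\phi<1/4$, then $k^2=1/9>\phi/(2+\phi)$, so Proposition 4 covers the remaining values of $\epsilon$.

The dynamics (2) preserve symmetry. For symmetric profiles we therefore have $m\equiv0$, and every agent with $|x_i(1)|>b+o(1)$ is a permanent leader. Such agents have limiting mass $2p>0$ when $\epsilon<\epsilon_c$.

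The last assertion follows from the Glivenko–Cantelli theorem. ∎

**Remark 1.** These are the two scenarios of [11]. In case (i), no agent is isolated at any $t\ge1$, so the digraph of [11] is always strongly connected and the stabilization hypothesis made there is satisfied. In case (ii), all states stay in the convex hull of the permanent leaders. We do not claim that every follower converges in that case.

**Remark 2.** For $\phi\notin[1/2,\gamma)$ and $\epsilon$ sufficiently close to $\epsilon_c$ from below, Proposition 2 shows that the fraction of permanent leaders tends to

$$2p=2(3-\phi)(\epsilon_c-\epsilon).$$

**Remark 3.** The threshold increases with the conformity weight $1-\phi$, because conformity draws actions away from the extreme opinions. It tends to $0$ as $\phi\uparrow1$. Thus, for any fixed $\epsilon>0$, any sufficiently weak but nonzero conformity produces consensus in large uniform populations. This contrasts with the simulated threshold near $0.2$ for the HK model, which is the case $\phi=1$.

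## V. Comparison with Numerical Simulations

No new simulations were run. The table compares $\epsilon_c$ with the line $10\epsilon+3\phi=3.5$, which was estimated in [9] from runs with $n=300$ on a parameter grid of step $0.05$.

| $\phi$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\epsilon_c$ | 0.310 | 0.259 | 0.200 | 0.130 | 0.048 |
| Estimate in [9] | 0.320 | 0.260 | 0.200 | 0.140 | 0.080 |

The same work reports consensus at $(\epsilon,\phi)=(0.25,0.7)$, in agreement with Theorem 1(i). It reports three clusters at $(0.25,0.3)$. That point lies in region (A), where Proposition 2 predicts a central cluster containing $95\%$ of the agents and two leader camps of $2.5\%$ each.

## VI. Conclusions and Future Work

For uniform initial opinions and every $\phi\in(0,1)$, we have shown that $(1-\phi)/(3-\phi)$ is the smallest value above which large populations reach consensus with probability tending to one. This answers the threshold question of [11] in the large-population limit and replaces the empirical line of [9] with an exact curve.

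The phase diagram is not complete. For $\phi\ge1/4$ and nonsymmetric data, the range $\epsilon\le\epsilon_0$ is settled only where Proposition 4 applies, so a return of consensus further below the threshold is not excluded. For $\phi\ge1/2$, the proof gives no explicit $\epsilon_0$. The behavior at $\epsilon=\epsilon_c$ and the width of the transition for finite $n$ also remain open.
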